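# Agnostic Continuous-Time Online Learning at the Batch Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many queries are needed to learn from a continuous-time data stream whose labels drift arbitrarily. Existing guarantees reduce this problem to discrete-time online learning. We show that, for *oblivious* streams under square loss or log loss, the right benchmark is instead *batch* learning. Under square loss, any batch learner that uses $n$ samples can be converted into a stream learner that uses $O((n+\log\frac1\delta)\log\frac1\delta)$ queries. The stream learner's average risk exceeds by at most $\delta$ that of the batch learner trained on the time average of the *entire* stream, future included. The guarantee involves no hypothesis class and holds for every stream with a fixed, unknown feature distribution. An analogous result holds under log loss, and covers all streams when there are no features. Consequently, for *every* hypothesis class, the oblivious query complexity under square loss equals the i.i.d. sample complexity up to logarithmic terms, and we prove that a factor $\log(1/\varepsilon)$ is necessary at accuracy $\varepsilon$. For *adaptive* streams, the worst-case factor is $\Theta(1/\varepsilon)$ when the feature distribution is known.

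## 1 Introduction

A model that monitors a sensor network or serves recommendations runs continuously, but labeled data are collected for it only occasionally. Meanwhile the relation between features and labels may change. A designer who knows how well a statistical method performs on $n$ independent examples would like to know what the same performance costs on a stream. How many queries are needed? When should they be made? Does it matter whether the stream reacts to them?

Devulapalli and Hanneke [7] formalized this setting as the update-and-deploy framework, and Devulapalli, Wu, Grama and Szpankowski [8] developed its agnostic theory. They proved that a class with discrete-time regret $R(S)$ has continuous-time regret at most $T\cdot R(S)/S$, where $T$ is the horizon and $S$ the query budget. They showed that this is essentially tight for Littlestone classes under absolute loss, for both oblivious and adaptive streams. They also observed that querying early is better on i.i.d. data, and asked for query strategies suited to particular data-generating processes.

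In this paper we compare a stream learner directly with a batch learner that receives i.i.d. samples from the time average of the stream. The batch learner sees data from the future, and it uses its final predictor from time zero. How much these advantages are worth depends on the type of stream.

**Oblivious Data Streams.** If the stream is fixed in advance, the advantages are worth only a logarithmic factor in the number of queries. Roughly, the future can be informative only if the stream drifts in a predictable way, and a learner can exploit predictable drift to outperform a fixed predictor. We prove that this gain pays for the missing information.

**Adaptive Data Streams.** If the stream reacts to queries, Nature can invalidate each observation as soon as it is made. The factor then becomes polynomial in the accuracy.

### 1.1 Main Contributions

Except in Proposition 1, the feature distribution is constant in time. The conditional label distribution is an arbitrary function of time.

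1. We give a *batch-to-stream conversion* for square loss and log loss (Theorem 1). It applies to every batch learner and holds stream by stream, so it also transfers distribution-dependent guarantees. The query schedule is explicit and independent of the data. It follows that i.i.d. sample complexity characterizes oblivious query complexity for every class, up to logarithmic terms (Corollary 1). The main ingredient is an information inequality (Lemma 2).

2. For adaptive streams with a known feature distribution, we show that the worst-case ratio of query complexity to sample complexity under square loss is $\Theta(1/\varepsilon)$ (Theorem 2). Oblivious and adaptive regrets differ polynomially even when the features are unrestricted (Proposition 1).

3. We show that the factor $\log(1/\varepsilon)$ for oblivious streams is necessary, even with data-dependent query times (Theorem 3).

### 1.2 Related Work

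The closest work is [8], whose reduction parallels label-efficient prediction [5]. Such reductions inherit the rates of online regression [17]. Online learning with i.i.d., piecewise stationary or smoothed features [13, 20, 3, 6] is analyzed through complexity measures such as VC dimension and entropy. These do not determine the batch risk of an individual class under square loss, and they do not transfer the guarantee of a given estimator. Kakade and Kalai [12] convert batch optimization oracles into transductive online classifiers, with a polynomial loss in rate. Feder and Polyanskiy [9] study cumulative log-loss regret on misspecified i.i.d. data. For Gaussian channels, Guo, Shamai and Verdú [10] showed that the causal estimation error is an average of noncausal errors over all smaller signal-to-noise ratios. Our bound has no such averaging: it competes with the batch learner's risk at the full sample size.

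We use several existing ideas. Running a batch learner on all labelings of an unlabeled sample goes back to [1, 11]. Replacing future features by simulated ones is the random playout of [16]. Choosing the number of revealed labels by pigeonhole follows the pinning arguments of [14, 15]. The order invariance of a Bayes mixture's log loss is classical.

## 2 Problem Setup

A *stream* is a measurable family $\mathbf P=(P_t)_{t\in[0,T]}$ of distributions on $\mathcal X\times\mathcal Y$. Point masses give the sample paths of the data processes in [8], and a constant family gives the i.i.d. process discussed there.

---
**Protocol 1** Update-and-Deploy with Budget $S$

1. The learner deploys an initial predictor.
2. At most $S$ times, it chooses a later time $t$, receives a fresh draw from $P_t$, and deploys a new predictor.
3. The predictor stays fixed between queries and after the last query.

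---

Write $\mathsf L(h,P):=\mathbb E_{(X,Y)\sim P}\,\ell(h(X),Y)$, and let $\hat h_t$ be the predictor in use at time $t$. The *time average* of the stream is $\bar P:=\frac1T\mathbb E\int_0^TP_t\,dt$, where the expectation matters only for adaptive streams. As in [8],
$$\mathsf{risk}_T(\mathcal A,\mathbf P):=\mathbb E\int_0^T\mathsf L(\hat h_t,P_t)\,dt,\qquad \mathsf{regret}_T:=\mathsf{risk}_T(\mathcal A,\mathbf P)-T\inf_{h\in\mathcal H}\mathsf L(h,\bar P).$$
Both quantities scale with $T$, so algorithms and proofs take $T=1$.

**Losses.** Under *log loss*, $\mathcal Y$ is finite, a prediction is a distribution $q$ on $\mathcal Y$, and $\ell(q,y)=-\ln q(y)$.

Under *square loss*, predictions lie in $[-1,1]$, and every distribution satisfies $|Y|\le2$ and $|\mathbb E[Y\mid X]|\le1$. This allows arbitrary labels in $[-1,1]$ as well as bounded noise. We may *round* a label at random to $\pm2$, preserving its mean. Rounding changes $\mathsf L(h,P)$ by an amount that does not depend on $h$.

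**Stationary Features.** A stream has *stationary features* if all $P_t$ have the same marginal $\nu$ on $\mathcal X$. The learner need not know $\nu$. We assume only that $\nu$ has a density with respect to a fixed probability measure $\mu$, which is no restriction when $\mathcal X$ is countable. When $\mathcal X$ is a single point, every stream has stationary features.

**Batch Learners.** A batch learner $\mathcal B$ maps $n\ge1$ examples measurably to a predictor. By convexity we may take it to be deterministic. Its risk is $\mathsf{risk}(\mathcal B,P):=\mathbb E\,\mathsf L(\mathcal B(D),P)$, where $D$ consists of $n$ independent draws from $P$. Under square loss, the labels in $D$ are rounded.

**Query Complexity.** Fix a class $\mathcal H$ and a family $\mathcal N$ of feature distributions.

- $n(\varepsilon)$ is the least $n\ge1$ for which some batch learner, with or without rounding, has expected excess risk at most $\varepsilon$ over $\mathcal H$ on all distributions with marginal in $\mathcal N$.
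- $S^o(\varepsilon)$ is the least budget that guarantees regret at most $\varepsilon T$ on all oblivious streams with stationary features $\nu\in\mathcal N$.
- $S^a(\varepsilon)$ is the same quantity for adaptive streams. Here Nature may replace the stream after each query, keeping $\nu$. It knows the past times, answers and predictors, but not the next query time.

**Two Standard Facts.** Let $\Delta_\beta$ be the set of distributions on a finite label set whose entries are all at least $\beta$. Put $\Lambda:=2+\ln(1/\beta)$, and let $\mathsf d(p,q):=\|\sqrt p-\sqrt q\|_2$ be the Hellinger distance. Then $\mathsf d^2$ is convex, and [2, Lemma 5]
$$\mathsf d^2(p,q)\le \mathsf{KL}(p\|q)\ \text{ for all }q,\qquad \mathsf{KL}(p\|q)\le\Lambda\,\mathsf d^2(p,q)\ \text{ for }q\in\Delta_\beta. \tag{1}$$

Our square loss is $\frac1{18}$-exp-concave. Hence the exponentially weighted average (EWA) with rate $\frac1{18}$ and prior $\Pi_0$ over experts satisfies
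$$\text{loss of EWA}\le\mathbb E_{e\sim\Pi}[\text{loss of }e]+18\,\mathsf{KL}(\Pi\|\Pi_0) \tag{2}$$
on every sequence and for every distribution $\Pi$. This follows from [4, Section 3.3] and the Gibbs variational formula.

## 3 Main Results

We treat the two losses together. Under square loss we round all labels and identify $a\in[-1,1]$ with the distribution $y\mapsto\frac12+\frac{ay}8$ on $\{\pm2\}$, whose mean is $a$. Predictions then range over $\Delta_\beta$ with $\beta:=\frac14$.

Under log loss we set $\beta:=\delta/(8|\mathcal Y|)$. To *smooth* a prediction is to mix it with the uniform distribution, giving the latter weight $\delta/8$. The result lies in $\Delta_\beta$, and its loss is larger by at most $\delta/4$.

Algorithm 1 uses epochs of doubling length and queries more densely at early times.

---
**Algorithm 1** Uniform Random Query with Doubling Epochs

1. Set $J:=\lceil\log_2(8\Lambda/\delta)\rceil$ and $M:=10^4\Lambda n+J$.
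2. Let $E_0:=[0,2^{-J})$ and $E_j:=[2^{j-1-J},2^{j-J})$ for $1\le j\le J$. Let $\omega_j$ be the length of $E_j$.
3. Set $g_j:=M(1/J+\sqrt{\omega_j})$ and $s_j:=\lceil g_j\rceil$. Query at $2Js_j$ independent uniform times $t_{j,1},t_{j,2},\dots$ in each $E_j$. Let $Q$ be the total number of these queries.
4. Make $Q+n+1$ further queries in $E_0$, and call their features *spare*. Also query at the start of each epoch, to allow redeployment.
5. After each query, deploy $F(\mathsf{hist},\cdot)$. Here $\mathsf{hist}$ lists the index, feature and label of each query so far, in order of arrival, and $F$ is a *prediction rule* with values in $\Delta_\beta$.

---

For $\delta<1$ we have $J\ge4$, $g_j\ge1$ and $\sum_j\sqrt{\omega_j}<3$. So $Q\le17JM$, and the algorithm makes at most $35JM$ queries.

To see why it works, imagine a learner who is told the labels $W$ of the batch sample. It can start from the batch predictor and improve on it as the stream unfolds. Our learner does not know $W$, and pays a mutual information for this. The first lemma accounts for the gain and the cost, whatever the order of the data.

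**Lemma 1.** *Let $W$ take finitely many values, and let $(W,y)$ have a known law $\mathbb P$, where $y=(y_1,\dots,y_r)$ is a vector of labels. Let $c_i(W)\in\Delta_\beta$ be given predictions. Under square loss, assume that the conditional mean of each $y_i$ given $W$ and any other labels lies in $[-1,1]$. Put*
$$G:=\mathbb E\ln\frac{\mathbb P(y\mid W)}{\prod_ic_i(W)(y_i)},\qquad I:=I(W;y).$$
*Suppose the indices arrive in an order that may depend arbitrarily on $y$, and $y_i$ is revealed after it is predicted. There is an online strategy, which does not see $W$, with*
$$\mathbb E\sum_i\ell(\hat y_i,y_i)\le\mathbb E\sum_i\ell(c_i(W),y_i)+18I-\tfrac23G.$$

*Proof.* The strategies condition only on the values of the revealed labels, and ignore any information carried by the order.

Under log loss, predict the conditional law of $y_i$. In every order the total loss is $-\ln\mathbb P(y)$. Its expectation is $\mathbb E\sum_i\ell(c_i(W),y_i)+I-G$, and $I,G\ge0$.

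Under square loss, create an expert for each value $w$ of $W$. At index $i$, let $c:=c_i(w)$, and let $p$ be the conditional mean of $y_i$ given $W=w$ and the revealed labels. The expert predicts $c+v/3$, where $v:=(p-c)/(4-c^2)$. This prediction lies between $c$ and $p$.

Put $z:=v(y_i-c)$. Since $y_i^2=4$, the likelihood ratio of $p$ to $c$ at $y_i$ equals $1+z$. Moreover $-1<z\le2$ and $v^2\le z^2$. The inequality $\ln(1+z)\le z-z^2/6$ holds on $(-1,2]$, so
$$(c-y_i)^2-(c+v/3-y_i)^2=\tfrac23z-\tfrac19v^2\ge\tfrac23\ln(1+z).$$
The likelihood ratios telescope. Hence, in every order, expert $w$ has total loss at most
$$\sum_i\ell(c_i(w),y_i)-\tfrac23\ln\frac{\mathbb P(y\mid w)}{\prod_ic_i(w)(y_i)}.$$
Run EWA with prior $\mathbb P(w)$, and apply (2) with $\Pi=\mathbb P(\cdot\mid y)$. The resulting bound depends only on $y$, and its expectation is the one claimed. $\square$

We next compare gain and cost across epochs, in a Bayesian model. Draw a stream $\theta$ from a finitely supported prior over oblivious streams with stationary features. Let $P^j$ be its average over $E_j$, so that $\bar P=\sum_j\omega_jP^j$. Given $\theta$, draw independently
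$$(x_l,w_l)\sim\bar P\quad(0\le l\le n),\qquad (x_{j,i},y_{j,i})\sim P^j\quad(0\le j\le J,\ 1\le i\le2Js_j).$$
Let $\mathbf X$ be the list of *all* these features, and let $W:=(w_1,\dots,w_n)$. Let $c:\mathcal X\to\Delta_\beta$ be the output of $\mathcal B$ on $(x_l,w_l)_{l=1}^n$, smoothed under log loss. The pair $(x_0,w_0)$ serves as a test point.

For disjoint lists $U,V$ of the labels $y_{j,i}$, define
$$G(U\mid V):=\mathbb E\ln\frac{\mathbb P(U\mid V,W,\mathbf X)}{\prod_{y_{j,i}\in U}c(x_{j,i})(y_{j,i})}\ \in\ [0,\Lambda|U|].$$
This satisfies the chain rule $G(U,U'\mid V)=G(U\mid V)+G(U'\mid U,V)$. It is nondecreasing in $V$, because
$$G(U\mid V,V')-G(U\mid V)=I(U;V'\mid V,W,\mathbf X).$$

For $J\le k\le2J$, let $Y_j^k$ be the labels $y_{j,i}$ with $i\le r_j:=ks_j$, and let $Y^k:=(Y_0^k,\dots,Y_J^k)$. The gain and cost of epoch $j$ are
$$G_j:=G(Y_j^k\mid Y_{<j}^k),\qquad I_j:=I(W;Y_j^k\mid Y_{<j}^k,\mathbf X).$$
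With weights $u_j:=\omega_j/(Jg_j)$, set $\bar G(k):=\sum_{j=0}^Ju_jG_j$ and $\bar I(k):=\sum_{j=0}^Ju_jI_j$. The definitions give
$$u_{j-1}\le u_j\le2u_{j-1},\qquad \frac{u_j}4\le\frac{\omega_j}{r_j}\le u_j\le\frac{\omega_j}M,\qquad r_j\ge M,\qquad\sum_ju_j\le\frac3{JM}. \tag{3}$$

The following lemma is the main technical result.

**Lemma 2.** *Let $\gamma:=8\Lambda2^{-J}\le\delta$. For every prior, some $k\in\{J,\dots,2J-1\}$ satisfies*
$$\bar I(k)\le\frac{\bar G(k)+\gamma}{200}.$$

*Proof.* We measure how far the stream labels move the posterior away from the batch predictor by
$$A(k):=\mathbb E\,\mathsf d^2\big(\mathbb P(w_0=\cdot\mid W,Y^k,\mathbf X),\ c(x_0)\big).$$

*Step 1: if $A(k)$ is large, the gain grows with $k$.* Let $b_j(x)$ be the conditional label law under $P^j$, and put
$$\sigma_j:=\mathbb E\,\mathsf d^2\big(\mathbb E[b_j(x_0)\mid W,Y^k,\mathbf X],\ c(x_0)\big).$$
All $P^j$ have the same feature marginal, so the conditional label law under $\bar P$ is $\sum_j\omega_jb_j$. By convexity, $A(k)\le\sum_j\omega_j\sigma_j$.

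Call $y_{j,i}$ *new* if $ks_j<i\le(k+1)s_j$. For a new label, exchanging $x_{j,i}$ and $x_0$ preserves the law of $(\theta,\mathbf X,W,Y^k)$ and leaves $c$ unchanged. By (1), $G(y_{j,i}\mid Y^k)\ge\sigma_j$.

Fix $m\in\{0,\dots,J\}$. Apply the chain rule to $Y^{k+1}_{\ge m}$, revealing $Y^k_{\ge m}$ first and then the new labels one at a time. Monotonicity gives
$$G(Y^{k+1}_{\ge m}\mid Y^{k+1}_{<m})\ge G(Y^k_{\ge m}\mid Y^k_{<m})+\sum_{j\ge m}s_j\sigma_j.$$
With $u_{-1}:=0$, summation by parts shows that
$$\bar G(k)=\sum_m(u_m-u_{m-1})\,G(Y^k_{\ge m}\mid Y^k_{<m}).$$
The coefficients are nonnegative, and $u_js_j\ge\omega_j/J$. Therefore
$$\bar G(k+1)-\bar G(k)\ge\sum_ju_js_j\sigma_j\ge A(k)/J. \tag{4}$$

*Step 2: choice of $k$.* By (3), $0\le\bar G(k)\le\Lambda\sum_ju_jr_j\le4\Lambda$. If $\bar G(k)+\gamma$ more than doubled at each of the $J$ steps from $k=J$ to $k=2J$, it would end above $2^J\gamma=8\Lambda$. This is impossible, since $\gamma\le\Lambda$. So (4) yields a $k$ with
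$$A(k)\le J\,(\bar G(k)+\gamma). \tag{5}$$
Fix this $k$ and drop it from the notation.

*Step 3: the past approximates the batch predictor.* Fix $j\ge1$. Let $p_i$ be the conditional law of $y_{j-1,i}$ given $\mathbf X$, $Y_{<j-1}$ and $y_{j-1,1},\dots,y_{j-1,i-1}$. Let $p_i'$ be its conditional law given $W$ as well. The chain rule gives
$$G_{j-1}=\sum_{i\le r_{j-1}}\mathbb E\,\mathsf{KL}(p_i'\|c(x_{j-1,i})),\qquad I_{j-1}=\sum_{i\le r_{j-1}}\mathbb E\,\mathsf{KL}(p_i'\|p_i).$$
By (1), the triangle inequality and $r_{j-1}\ge M$, some $i$ satisfies
$$\mathbb E\,\mathsf d^2(p_i,c(x_{j-1,i}))\le2(G_{j-1}+I_{j-1})/M.$$
Neither $p_i$ nor $c$ uses $y_{j-1,i}$ or $w_0$, so we may exchange $x_{j-1,i}$ and $x_0$. This produces a function $p$ of $(Y_{<j},\mathbf X)$ for which $\mathbb E\,\mathsf d^2(p,c(x_0))$ obeys the same bound.

Let $\xi:=\mathbb E[c(x_0)\mid Y_{<j},\mathbf X]\in\Delta_\beta$. Convexity gives $\mathbb E\,\mathsf d^2(p,\xi)\le\mathbb E\,\mathsf d^2(p,c(x_0))$. By the triangle inequality,
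$$\mathbb E\,\mathsf d^2(c(x_0),\xi)\le8(G_{j-1}+I_{j-1})/M. \tag{6}$$

*Step 4: bounding the cost.* Apply the chain rule to $W$. In the $l$-th term, exchange the pairs $(x_l,w_l)$ and $(x_0,w_0)$. This gives
$$I_j=\sum_{l=1}^nI(w_0;Y_j\mid w_1,\dots,w_{l-1},Y_{<j},\mathbf X)\le n\,I(w_0;W,Y\mid Y_{<j},\mathbf X).$$
Since $\xi$ is a function of $(Y_{<j},\mathbf X)$,
$$I(w_0;W,Y\mid Y_{<j},\mathbf X)\le\mathbb E\,\mathsf{KL}\big(\mathbb P(w_0=\cdot\mid W,Y,\mathbf X)\,\big\|\,\xi\big).$$
Now (1), the triangle inequality and (6) yield
$$I_j\le2\Lambda nA+\frac{16\Lambda n}M(G_{j-1}+I_{j-1})\qquad(j\ge1).$$
Also $I_0\le\Lambda n$, which bounds the entropy of $W$. Multiply by $u_j$ and sum over $j$. Using (3), (5) and $\Lambda n/M\le10^{-4}$, we obtain
$$\bar I\le10^{-4}\big(\gamma+6(\bar G+\gamma)+32(\bar G+\bar I)\big).$$
Rearranging proves the lemma. $\square$

**Theorem 1.** *Let $\mathcal B$ be any batch learner using $n$ samples, and let $\delta\in(0,\frac12)$. There is a prediction rule with which Algorithm 1 satisfies*
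$$\mathsf{risk}_T(\mathcal A,\mathbf P)\le T\cdot\big(\mathsf{risk}(\mathcal B,\bar P)+\delta\big)$$
*simultaneously for all oblivious streams with stationary features. The number of queries is*
$$O\Big(\big(n+\log\tfrac1\delta\big)\log\tfrac1\delta\Big)\ \text{ under square loss},\qquad O\Big(n\log^2\tfrac{|\mathcal Y|}\delta\Big)\ \text{ under log loss},$$
*with absolute constants.*

*Proof.* The query bounds follow from the count $35JM$. We first construct a rule for each finitely supported prior, and then remove the prior.

*A rule for a given prior.* Take $k$ from Lemma 2, and realize $(x_{j,i},y_{j,i})$ as the answer at time $t_{j,i}$. Fix $j\ge1$. Apply Lemma 1 conditionally on $(\mathbf X,Y_{<j})$, with the labels $Y_j$ arriving in time order. Some index $i^*\le r_j$ has expected loss no larger than the average, hence at most
$$\mathbb E\,\mathsf L(c,P^j)+\frac{18I_j-\frac23G_j}{r_j}. \tag{7}$$

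We turn the prediction at index $i^*$ into a deployable predictor. At time $t\in E_j$ and on input $x$, compute that prediction as if $t_{j,i^*}=t$ and $x_{j,i^*}=x$. Use the observed examples of earlier epochs, together with the observed examples $(j,i)$ that have $i\le r_j$, $i\ne i^*$ and $t_{j,i}<t$. Fill each remaining entry of $\mathbf X$ with its own spare feature. This predictor is a function of $\mathsf{hist}$, so it changes only at queries.

Given $\theta$ and all query times, the entries we replaced are independent draws from $\nu$. They are also independent of the other arguments of the prediction and of $y_{j,i^*}$. The spare features have the same properties, so the replacement does not change the expected loss. Since $t_{j,i^*}$ is uniform on $E_j$ and independent of the other times, the learner's average risk over $E_j$ is at most (7).

In $E_0$, predict the uniform distribution. Its excess loss over $c$ is at most $\Lambda$ per unit time. Summing over epochs and using (3),
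$$\mathbb E\,\mathsf{risk}_1(\mathcal A,\theta)-\mathbb E\,\mathsf L(c,\bar P)\le\Lambda\omega_0+18\bar I-\tfrac16(\bar G-u_0G_0).$$
We have $\Lambda\omega_0=\gamma/8$ and $u_0G_0\le\gamma/2$. By Lemma 2, the right side is at most
$$\tfrac\gamma8+0.09(\bar G+\gamma)-\tfrac16\bar G+\tfrac\gamma{12}\le\tfrac\delta2.$$
Under log loss we also smooth the rule, so that it takes values in $\Delta_\beta$. For either loss, the prior-averaged excess risk over $c$ is at most $3\delta/4$.

*Removing the prior.* The pairs $(\mathsf{hist},x)$ range over a finite union of product spaces. Equip this union with the finite measure $\bar\mu$ that uses $\mu$ for features and counting measure for indices and labels. The rules form a bounded, closed, convex subset of a Hilbert space $L^2(\bar\mu)$, so they form a weakly compact set.

For a fixed stream, the law of $(\mathsf{hist},X)$ at a uniform time is absolutely continuous with respect to $\bar\mu$. The loss is bounded, continuous and convex on $\Delta_\beta$. So the risk is convex and norm-continuous in the rule, and therefore weakly lower semicontinuous.

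For each stream $\theta$, let $\mathcal C_\theta$ be the weakly closed set of rules whose excess risk over $c$ on $\theta$ is at most $3\delta/4$. By Sion's minimax theorem [19] and the first part, any finitely many of these sets intersect. By compactness they all intersect. Finally, the risk of $c$ exceeds that of $\mathcal B$ by at most $\delta/4$. $\square$

**Corollary 1.** *For every class $\mathcal H$, family $\mathcal N$, $\varepsilon>0$ and $\delta\in(0,\frac12)$, we have $S^o(\varepsilon)\vee1\ge n(\varepsilon)$. Conversely,*
$$S^o(\varepsilon+\delta)\le\begin{cases}O\big((n(\varepsilon)+\log\frac1\delta)\log\frac1\delta\big)&\text{under square loss},\\ O\big(n(\varepsilon)\log^2\frac{|\mathcal Y|}\delta\big)&\text{under log loss}.\end{cases}$$

*Proof.* On a constant stream the answers are i.i.d. By convexity, outputting $\int_0^1\hat h_t\,dt$ turns a stream learner into a batch learner with no larger risk. For the converse, apply Theorem 1 to a learner attaining $n(\varepsilon)$. Rounded distributions are admissible and give the same excess risks, so its guarantee applies. $\square$

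**Remark 1.** *Theorem 1 also transfers guarantees that hold only for some distributions, and only the time average needs to meet their assumptions. For example, suppose $\mathcal H$ has empirical entropy $O(\alpha^{-p})$ at scale $\alpha$ and contains the regression function of $\bar P$. The batch excess risk under square loss is then $O(n^{-2/(2+p)})$ for all $p>0$ [18, Theorem 2]. Taking $\delta=1/S$ gives regret $\tilde O(T\cdot S^{-2/(2+p)})$, however irregular the individual $P_t$ are. For $p>2$, the discrete-time reduction gives $T\cdot S^{-1/p}$, and it requires a bound on sequential entropy [17].*

### 3.1 Adaptive Minimax Regret

The proof of Theorem 1 uses the independence of the samples given the stream, which fails when Nature reacts to them. To show that the conclusion also fails, we use the box class $\mathcal H_{\alpha,N}:=[-\alpha,\alpha]^N$ on $\mathcal X=\{1,\dots,N\}$. Similar classes appear in [18, Theorem 7].

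**Theorem 2.** *Consider square loss and a known feature distribution, $\mathcal N=\{\nu\}$.*

1. *Every class satisfies $S^a(2\varepsilon)=O(n(\varepsilon)/\varepsilon)$ for $\varepsilon\in(0,1)$.*
2. *Let $\nu$ be uniform and $\alpha\le\frac1{128}$. Then $\mathcal H_{\alpha,N}$ satisfies $n(\alpha/2)\le\lceil128\alpha N\rceil$ and $S^a(\alpha)>N/4$.*

*Proof.* Part 1 is proved in Appendix A. For part 2, take $n=\lceil128\alpha N\rceil\le N$ samples. Each point is seen with probability $p\ge n/(2N)\ge64\alpha$. Predict $2\alpha/p$ times the first label seen at $x$, or $0$ if there is none. With $\eta$ the regression function,
$$\mathbb E\,\mathsf L(\hat h,P)-\mathbb EY^2\le16\alpha^2/p-4\alpha\,\mathbb E\eta^2\le\alpha/4-4\alpha\,\mathbb E\eta^2.$$
Every $h\in\mathcal H_{\alpha,N}$ has
$$\mathsf L(h,P)-\mathbb EY^2\ge-2\alpha\,\mathbb E|\eta|\ge-\alpha/4-4\alpha\,\mathbb E\eta^2.$$
So the excess risk is at most $\alpha/2$.

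For the lower bound, Nature draws $\zeta\in\{\pm1\}^N$ uniformly. The label at $x$ is $\zeta_x$ until a query returns $x$, and is $0$ afterwards. The sign at an unseen point is independent of the history. Hence, on average over $\zeta$, the learner does no better than the zero predictor. If $S\le N/4$, the hypothesis $\alpha\zeta$ improves on the zero predictor by at least $2\alpha(1-S/N)-\alpha^2>\alpha$ at all times. Some fixed $\zeta$ therefore forces regret above $\alpha$. $\square$

For $N\ge\alpha^{-1}\log\frac1\alpha$, Corollary 1 gives $S^o(\alpha)=O(\alpha N\log\frac1\alpha)$ for this class, while $S^a(\alpha)=\Omega(N)$. A separation persists for the unrestricted data processes of [8]. We write $\mathsf{regret}^o_T$ and $\mathsf{regret}^a_T$ for the oblivious and adaptive minimax regrets over those processes. The proof is in Appendix B.

**Proposition 1.** *Consider square loss, labels in $[-1,1]$, and arbitrary features. For $\alpha<\frac12$ and $N=4S$,*
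$$\mathsf{regret}^o_T(\mathcal H_{\alpha,N},S)\le T\,(10\alpha^{4/3}+4e^{-S/6}),\qquad\mathsf{regret}^a_T(\mathcal H_{\alpha,N},S)\ge T\alpha.$$

For instance, $\alpha=S^{-3/4}$ gives oblivious regret $O(T/S)$ and adaptive regret at least $T/S^{3/4}$.

### 3.2 Lower Bounds

We now show that a learner may have to spend a full batch sample at each of logarithmically many time scales.

**Theorem 3.** *Let $\nu$ be uniform on $\mathbb F_2^d$ with $d\ge4$, and let $\mathcal H$ consist of the parities $h_v(x)=(-1)^{\langle v,x\rangle}$. Under square loss, for every $\delta\le\frac1{10}$,*
$$n(\delta/2)=O\big(d+\log\tfrac1\delta\big),\qquad S^o(\delta)\ge\frac{d-2}2\Big\lfloor\log_{10}\frac1\delta\Big\rfloor.$$

*Proof.* Let $a_v:=\mathbb E[Yh_v(X)]$, so that $\mathsf L(h_v,P)=\mathbb EY^2+1-2a_v$. By Hoeffding's inequality, $O(d+\log\frac1\delta)$ samples estimate every $a_v$ within $\frac1{16}$, except with probability $\delta/8$. That exceptional event contributes at most $\delta/2$ to the excess risk.

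Let $v$ and $v'$ have the largest and second largest estimates. If the two estimates differ by more than $\frac18$, output $h_v$, which is then optimal. Otherwise output $(h_v+h_{v'})/2$. In this case $a_v+a_{v'}\ge2\max_ua_u-\frac38$. By orthogonality, the risk of the output is
$$\mathbb EY^2+\tfrac12-a_v-a_{v'}\le\min_u\mathsf L(h_u,P).$$
This proves the first claim.

For the second, fix a learner with regret at most $\delta$, and let $\tau\in[\delta,\frac1{10}]$. Consider the stream whose labels are fair signs before time $\tau$ and equal $h_v(X)$ from then on, with $v$ uniform. The risk of $h_v$ is $2\tau$, and the learner loses at least $\tau$ before time $\tau$. Its expected loss on $[\tau,10\tau)$ is therefore at most $\tau+\delta\le2\tau$.

Let $\mathcal E$ be the event that the learner makes at most $d-3$ queries in $[\tau,10\tau)$ and that their features are linearly independent. On $\mathcal E$, a fresh feature lies outside their span with probability at least $\frac78$. Its label is then a fair sign given the transcript. Hence $9\tau\cdot\frac78\Pr[\mathcal E]\le2\tau$, which gives $\Pr[\mathcal E]\le\frac{16}{63}$.

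Labels at linearly independent points are independent fair signs. So $\mathcal E$ has the same probability on the *null* stream, whose labels are fair signs forever. The first $d-3$ features queried in the window are dependent with probability at most $\frac18$. Since $\frac{16}{63}+\frac18<\frac12$, on the null stream the learner makes at least $(d-2)/2$ queries in $[\tau,10\tau)$ in expectation. Sum over the disjoint windows with $\tau=10^{-i}$, for $1\le i\le\lfloor\log_{10}\frac1\delta\rfloor$. $\square$

Thus the square-loss bounds in Theorem 1 and Corollary 1 are optimal up to constants when $n\ge C\log\frac1\delta$, for an absolute constant $C$. For parities with uniform features and $Cd\le S\le d^2$, the oblivious minimax regret is $T\cdot e^{-\Theta(S/d)}$. The discrete-time reduction gives at best $Td/S$ for this class.

## 4 Discussion

With stationary features, constant streams are within logarithmic terms of the hardest oblivious streams, for every class under square loss and log loss. The benefit of early queries noted in [8] therefore extends to arbitrary label drift, and a single data-independent schedule obtains it. When the batch and online rates of a class coincide, the reduction of [8] is already optimal and avoids our logarithm.

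Some assumption on the features is needed. Thresholds are learnable from i.i.d. data, but a path that follows a random branch of a Littlestone tree of depth $2S$ forces regret $\Omega(T)$. We leave open the weakest condition on feature drift under which Corollary 1 holds.

The prediction rule in Theorem 1 comes from a minimax argument, and we make no claim of computational efficiency. The proof uses the curvature of the loss, so it does not cover absolute loss. Under square loss it also uses the margin between the range of the labels and that of the regression function. We do not know whether the second logarithm under log loss is necessary.

## A Proof of Theorem 2, Part 1

Let $\mathcal B$ attain $n=n(\varepsilon)$. Let $\Pi_0$ be the law of its output when the features have law $\nu$ and the labels are independent and uniform on $\{\pm2\}$. Query at the points of a Poisson process of rate $\lambda:=S/2$ until the budget is exhausted, and run EWA with prior $\Pi_0$. By a Chernoff bound, the budget is exhausted with probability at most $(e/4)^{S/2}\le e^{-S/6}$.

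Fix Nature's strategy. The expected time average $\bar P$ is then a fixed distribution with marginal $\nu$. Let $\Pi$ be the law of the output of $\mathcal B$ on $n$ rounded samples from $\bar P$. Data processing gives $\mathsf{KL}(\Pi\|\Pi_0)\le n\ln2\le n$. By (2), the learner's loss on the queried examples exceeds the $\Pi$-average loss by at most $18n$.

Let $t_s$ be the time of the $s$-th query. The next gap is exponential and hidden from Nature. So for every bounded function $\varphi$ determined at time $t_s$,
$$\mathbb E\big[\varphi(t_{s+1})\mathbf 1\{t_{s+1}\le1\}\big]=\lambda\,\mathbb E\int_{t_s\wedge1}^{t_{s+1}\wedge1}\varphi(t)\,dt.$$
Apply this with $\varphi(t)=\mathsf L(\hat h,P_t)-\mathbb E_{h\sim\Pi}\mathsf L(h,P_t)$, where $\hat h$ and $(P_t)$ are the predictor and the stream chosen at time $t_s$. Sum over $0\le s<S$, with $t_0=0$. After the budget is exhausted, the same difference is at most $4$. Hence
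$$\mathsf{risk}_1(\mathcal A,\mathbf P)\le\mathsf{risk}(\mathcal B,\bar P)+36n/S+4e^{-S/6}.$$
A budget $S=O(n/\varepsilon)$ makes the last two terms sum to at most $\varepsilon$. $\square$

## B Proof of Proposition 1

For the upper bound, condition on the sample path $(X_t,Y_t)$. Query at Poisson rate $\lambda:=S/2=N/8$. At $x$, predict $\kappa:=\alpha^{2/3}$ times the last label observed there, or $0$ if there is none. Stopping after $S$ queries adds at most $4e^{-S/6}$ to the risk, so we analyze the process without stopping.

Fix $x$ and let $O_x:=\{t:X_t=x\}$. Let $z(t)$ be the expected last label observed at $x$ before time $t$, counting $0$ if there is none. Then $z(0)=0$, and almost everywhere
$$z'(t)=\lambda\,\mathbf 1\{t\in O_x\}\,(Y_t-z(t)).$$
Thus $Y_t=z+z'/\lambda$ on $O_x$. The expected regret on $O_x$ against a value $a\in[-\alpha,\alpha]$ is at most
$$\begin{aligned}\int_{O_x}\big(\kappa^2+2(a-\kappa z)Y_t\big)dt&=\int_{O_x}\big(\kappa^2+2az-2\kappa z^2\big)dt+\frac{2az(1)-\kappa z(1)^2}\lambda\\&\le|O_x|\Big(\kappa^2+\frac{\alpha^2}{2\kappa}\Big)+\frac{\alpha^2}{\kappa\lambda}.\end{aligned}$$
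Summing over the $N$ points gives at most $9.5\,\alpha^{4/3}$.

For the lower bound, split $[0,1]$ into $N$ equal intervals and show the feature $x$ on the $x$-th. Draw $\zeta\in\{\pm1\}^N$ uniformly. The label on interval $x$ is $\zeta_x$ up to and including its first query, and is $0$ afterwards. As in Theorem 2, the learner does no better on average than the zero predictor. The hypothesis $\alpha\zeta$ improves on the zero predictor by at least $2\alpha(1-S/N)-\alpha^2\ge\alpha$. $\square$
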